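# Graph-Based Image Segmentation in Nearly Square-Root Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how much of the Felzenszwalb–Huttenlocher segmentation method is inherently sequential. We show that its exact output on any graph with $n$ vertices can be computed in parallel time $\tilde O(\sqrt n)$ with polynomial work. On planar graphs, such as the 4-connected grid, the work is nearly linear. We then show that the exponent $1/2$ is optimal for general graphs, unless every polynomial-time decision procedure on a word RAM has a polynomial parallel speedup. This lower bound already holds for grey images with $O(\log n)$-bit intensities on the 8-connected grid. It applies to every polynomial-work algorithm that returns a segmentation that is neither too coarse nor too fine, whether or not it imitates the greedy method.

**Keywords:** image segmentation, parallel algorithm, P-completeness, graph algorithm.

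## 1 Introduction

The segmentation method of Felzenszwalb and Huttenlocher [5] is widely used, and it comes with a guarantee: its output is neither too coarse nor too fine. Like Kruskal's algorithm, it examines the edges of a graph one at a time in order of weight. For minimum spanning trees this order is only a convenience, since the same tree can be found in polylogarithmic parallel time. It is natural to ask whether the segmentation, or at least its guarantee, can also be obtained quickly in parallel.

We find that the answer is governed by the threshold function $k/|C|$ used in [5]. There are two results.

1. *The exact segmentation takes $\tilde O(\sqrt n)$ parallel time.* It can be computed in at most $4\lceil\sqrt n\rceil$ rounds, each consisting of a reachability problem and a spanning forest problem. The total work is polynomial on all graphs and nearly linear on planar graphs.

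2. *A smaller exponent would speed up all sequential computation.* Suppose that some segmentation that is neither too coarse nor too fine could be found in time $O(n^{1/2-\varepsilon})$ with polynomial work, for $n$-pixel images on the 8-connected grid with $O(\log n)$-bit intensities. Then every problem decidable in time $O(\ell^c)$ on a word RAM, with $c\ge1$, would be decidable in parallel time $\tilde O(\ell^{c(1-2\varepsilon)})$ with polynomial work.

Thus, barring such a general speedup, the worst-case parallel time for a square image is essentially its side length. Some assumption is to be expected, because an unconditional lower bound would separate P from NC.

A small example shows the mechanism behind both results. A component $C$ created by an edge of weight $t$ accepts further edges up to weight $t+k/|C|$, which we call its deadline. Take $k=12$, and let $X$ be four vertices connected by edges of weight zero, so that its deadline is 3. Join vertices $x,y,z$ to $X$ by edges of weights $3,4,7$, and join $y$ to $z$ by an edge of weight 8. Then $X$ absorbs $x$, survives long enough to absorb $y$, and expires at 6, leaving $z$ alone. If $x$ is absent, $X$ expires at 3, and $y$ merges with $z$ along an edge that is not in the minimum spanning tree.

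So one merge can prevent another, and the method can compute negations. However, a negation has to wait for a newly created component to expire. If that component is small, the wait uses up much of the range of weights in which merges can occur. If it is large, it uses up many vertices. These two costs balance at size $\sqrt n$.

Section 2 reviews related work, and Section 3 gives the definitions. Section 4 presents the parallel algorithm. Section 5 describes graphs in which the guarantee of [5] leaves only one segmentation, which evaluates a circuit. Section 6 builds such graphs from images and derives the lower bound. The Appendix contains the simulation of sequential machines that this requires.

## 2 Related Work

Several parallel segmentation methods are modeled on [5]. Haxhimusa and Kropatsch [9] replace Kruskal's order by Borůvka's, and Ganin [6] gives a GPU method based on their approach. Wassenberg, Middelmann and Sanders [16] modify the merging criterion and process tiles of the image concurrently. These methods change the rule that defines the output. We know of no earlier sublinear worst-case time bound for the original rule with arbitrary weights, and no earlier parallel hardness result for it. The NP-hardness theorem in [5] concerns a different predicate, based on quantiles.

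More is known about classical agglomerative clustering. Single-linkage dendrograms can be computed in polylogarithmic time [15]. Average linkage is P-complete [4] and remains CC-hard on trees, although it is in NC on paths with polynomially bounded weight ratios [1]. The algorithm for paths works in phases of similar weights, as ours does. Processing a prefix of a greedy order in parallel while preserving the sequential output is also an established technique (e.g., [2]). What is particular to our setting is that a phase reduces to reachability, apart from errors that can be charged to large regions.

Ordinary P-completeness (cf. [7]) does not determine the exponent of the parallel time. Condon [3] introduced *strict* P-completeness for this purpose, and established it with exponent $1/2$ for circuits of equal width and depth. Our two results together are a statement of that kind for a practical clustering method. Reinhardt [13] extended the theory using circuits with multiplexer gates. The lookup programs of Section 6 follow the same idea, and we do not claim the simulation in the Appendix as new.

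## 3 Graph-Based Segmentation

We recall the definitions of [5]. Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges, no isolated vertices and non-negative weights $w$. Fix $k>0$. A *segmentation* partitions $V$ into connected sets, called regions or components. For a connected set $C$, let $Int(C)$ be the largest weight in a minimum spanning tree of the subgraph induced by $C$, or zero if $|C|=1$. The *deadline* of $C$ is

$$h(C)=Int(C)+k/|C|.$$

**Definition 1** *A segmentation is* too fine *if some edge $e$ joins distinct regions $A,B$ and has $w(e)\le\min(h(A),h(B))$.*

**Definition 2** *A segmentation is* too coarse *if one of its proper refinements is not too fine. It is* good *if it is neither too fine nor too coarse.*

The *sequential algorithm* starts with single vertices and scans the edges in non-decreasing order of weight. An edge between two components merges them if its weight is at most both deadlines. We use two facts from [5]. The output is good (Theorems 1 and 2 there), and $Int(C)$ equals the weight of the edge that created $C$ (Section 4.1 there).

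Parallel bounds refer to a CRCW PRAM with unit-cost arithmetic on weights. *Work* is the total number of operations, and $\tilde O$ hides polylogarithmic factors.

### 3.1 The Range of Merging Weights

Deadlines are renewed at every merge, but they cannot drift far.

**Lemma 1** *Every component $C$ formed by the sequential algorithm has $Int(C)\le 2k(1-1/|C|)$. In particular, no edge of weight at least $2k$ causes a merge.*

*Proof.* The bound holds for single vertices. Suppose $C$ is formed from $A$ and $B$, with $|A|\le|B|$. By induction,

$$Int(C)\le Int(A)+\frac{k}{|A|}\le 2k-\frac{k}{|A|}\le 2k-\frac{2k}{|C|}. \qquad ∎$$

## 4 The Algorithm and Its Properties

Suppose the sequential algorithm has processed a prefix of the edge order, and let $F$ be a run of edges that comes next. Call the current components *old*, and those created while processing $F$ *new*. Edges inside an old component have no effect and are ignored.

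We first consider a *relaxed run* on $F$, in which new components never expire. In this run an edge $e$ *passes* at an endpoint if the component containing that endpoint is new, or is old with deadline at least $w(e)$. An edge causes a merge if it passes at both ends and joins distinct components.

The relaxed run can be found without scanning the edges. Say that an edge $e\in F$ incident to an old component $A$ is *timely* at $A$ if $w(e)\le h(A)$. Form a directed graph on the old components by treating each edge between $A$ and $B$ as follows.

- If it is timely at both, mark $A$ and $B$ as *seeds*.
- If it is timely at $B$ only, add an arc $A\to B$.

Let $U$ be the set of components reachable from the seeds, including the seeds themselves. An edge is *accepted* if, for each of its two old components $A$, either the edge is timely at $A$ or $A\in U$.

**Lemma 2** *An edge passes at both ends in the relaxed run exactly when it is accepted. Hence the relaxed run is Kruskal's algorithm on the accepted edges, started from the old components.*

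*Proof.* Let $U'$ be the set of old components that take part in a merge in the relaxed run. The first merge of $A\in U'$ is caused by an edge timely at $A$, so it precedes every edge at $A$ that is not timely there. Consequently an edge passes at its end in $A$ exactly when it is timely at $A$ or $A\in U'$. It remains to show that $U=U'$.

After an edge that passes at both ends is processed, its ends lie in one component. Both of its old components are therefore in $U'$. This applies to an edge timely at both ends, and to the edge of any arc whose tail is in $U'$. Thus $U\subseteq U'$.

Conversely, consider the members of $U'$ in order of their first merges. Suppose the first merge of $A$ is caused by an edge $e$ to the old component $B$. Then $e$ is timely at $A$. If it is also timely at $B$, then $A$ is a seed. Otherwise $B$ has merged earlier, so $B\in U$ by induction, and $e$ gives an arc $B\to A$. In both cases $A\in U$. ∎

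The algorithm computes a relaxed run and keeps it up to its first mistake.

**Algorithm 1** *Parallel segmentation.*

The input is $G$ and $k$. Let $s=\lceil\sqrt n\rceil$.

0. Discard edges of weight at least $2k$ and sort the rest. Cut the list into *batches* wherever $\lfloor w(e)s/k\rfloor$ changes, and also after every $\lceil m/s\rceil$ edges.
1. Put each vertex in its own component.
2. While unprocessed edges remain, perform a *round*, consisting of Steps 3–5, on the unprocessed part $F$ of the first unfinished batch.
3. Compute $U$ and the accepted edges of $F$.
4. Find the merges of the relaxed run. For each, compute the deadlines of the two components being joined, taking $Int$ of a new component to be the weight of the edge that created it.
5. If no merging edge exceeds either of its two deadlines, perform all the merges and mark $F$ as processed. Otherwise the round *fails*. Let $e$ be the first merging edge that exceeds a deadline, perform the merges before $e$, and mark the edges up to and including $e$ as processed.
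6. Return the components.

**Theorem 1** *Algorithm 1 returns the same segmentation as the sequential algorithm, and performs at most $4\lceil\sqrt n\rceil$ rounds.*

*Proof.* The discarded edges have no effect, by Lemma 1. From a given state, every merge made by the sequential algorithm is also made by the relaxed run. The two runs therefore agree until the relaxed run first makes a merge that violates a deadline. This happens at the edge $e$ of Step 5, which the sequential algorithm rejects. By induction, each round leaves the correct components.

There are at most $3s$ batches, and every round that does not fail finishes one. Now consider a failed round, in which $w(e)>h(C)$ for a component $C$. The relaxed run respects old deadlines, so $C$ was created in this round. Then $Int(C)$ and $w(e)$ are weights in the same batch, and

$$\frac{k}{|C|}<w(e)-Int(C)<\frac ks .$$

Thus $|C|>s$. All later edges also exceed $h(C)$, so $C$ is a region of the final segmentation. Different failed rounds create different regions. There are therefore at most $n/s\le s$ failed rounds. ∎

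The same argument applies when $k/|C|$ is replaced by $\tau(|C|)$, for a positive non-increasing function $\tau$. The induction in Lemma 1 bounds merging weights by $\tau(1)\log_2 n$. Cutting batches only where $\lfloor w(e)/\tau(s)\rfloor$ changes gives $O(\tau(1)\log n/\tau(s)+n/s)$ rounds, for any $s\le n$. For example, the threshold $k/\log_2(1+|C|)$ needs only $O(\log^2 n)$ rounds.

### 4.1 Implementation Issues and Running Time

Sorting, connected components and minimum spanning forests take polylogarithmic time and nearly linear work (cf. [10]). We also use two results on reachability from a set of sources.

- In a planar acyclic digraph it takes polylogarithmic time with linearly many processors [8], and an embedding can be found within the same bounds [12].
- In any digraph with $O(b)$ vertices and arcs it takes time $b^{1/2+o(1)}$ and work $\tilde O(b)$, with high probability [11].

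**Theorem 2** *The output of the sequential algorithm can be computed*

1. *on any graph, in time $\tilde O(\sqrt n)$ and work $\tilde O(m^3/n)$;*
2. *on a planar graph, in time $\tilde O(\sqrt n)$ and work $\tilde O(n)$;*
3. *on any graph with $m=O(n)$, in time $n^{3/4+o(1)}$ and work $\tilde O(n)$, with high probability.*

*Proof.* Step 0 takes polylogarithmic time and work $\tilde O(m)$. A round involves at most $b=\lceil m/s\rceil$ edges and $2b$ old components. We show that, apart from reachability, it takes polylogarithmic time and work $\tilde O(b)$.

Store the components as rooted trees, with size and $Int$ recorded at the root. When several old components are united, attach their roots to the root of the largest. The trees have depth at most $\log_2 n$, so all endpoints in $F$ can find their components within the stated bounds.

By Lemma 2, the merging edges form the minimum spanning forest of the accepted edges, with ties broken by the edge order. We obtain the deadlines in Step 4 by divide and conquer, as in parallel dendrogram construction (cf. [15]). Split the forest edges into an earlier and a later half. Compute the components of the earlier half, with their sizes and values of $Int$. Then recurse simultaneously on the earlier half, and on the later half with these components contracted. Each subproblem keeps only the endpoints of its own edges, and a subproblem with one edge reads off its answer. There are $O(\log n)$ levels, each of total size $O(b)$.

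For part 1, compute $U$ by repeated matrix squaring, in polylogarithmic time and work $\tilde O(b^3)$. For part 2, the digraph of Step 3 is planar because it arises from $G$ by contractions and deletions. It is acyclic because deadlines increase strictly along arcs, so [8] applies. For part 3, use [11]. Multiplying by the number of rounds gives the three bounds. ∎

## 5 Graphs with a Unique Good Segmentation

A graph can have many good segmentations, so hardness of the sequential algorithm would not imply hardness of its guarantee. In this section we describe graphs that have only one good segmentation, which evaluates a circuit.

A *circuit* has gates $1,\dots,N$ and a family of *terms*. Each term has a non-empty set of *source* gates and one *target* gate, which is later than all its sources. The sources and the target are the *contacts* of the term. A term *reaches* a contact $j$ if all its sources before $j$ are true. Gate $j$ is false if some term with target $j$ reaches it, and is true otherwise.

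Each gate will behave like the set $X$ of the introduction. A true gate expires alone. A false gate is renewed by a term that targets it, and then absorbs the other terms that reach it. The danger is that a good segmentation might let a true gate absorb terms as well. Such a region would lack the renewing term, so it would be slightly smaller and would expire slightly later. We detect this with an edge to a long-lived region, called the clock.

**Definition 3** *A graph with integer weights and parameter $k$* realizes *a circuit if its vertices are partitioned into connected* blocks *as follows. There is a block $X_j$ for each gate, a block for each term, a* clock *$K$, and any number of* background *blocks. There are integers $t_1<c_1<t_2<\dots<t_N<c_N\le H\le k$ such that:*

- **(R1)** *In every segmentation that is not too fine, each block lies within one region, and the region containing $K$ has deadline at least $H$.*
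- **(R2)** *$h(X_j)=t_j$ for each gate. Each term block $Y$ has $Int(Y)\le t_1$ and $h(Y)\ge H$. Background blocks have $Int=0$, and at most $k$ vertices lie outside them.*
- **(R3)** *A* clock edge *of weight $c_j$ joins $X_j$ to $K$. A* contact edge *joins each term to $X_j$ for each of its contacts $j$. Its weight is $t_j$ for a target and $t_j+1$ for a source. All other edges between blocks have weight above $H$, and above $k$ if they leave a background block.*
- **(R4)** *Let $n_j$ be $|X_j|$ plus the total size of the terms that have $j$ as a source and reach it. Then $n_j(n_j+1)\le k$ and $c_j=t_j+1+\lfloor k/n_j\rfloor$.*

For a true gate let $R_j=X_j$. For a false gate let $R_j$ be the union of $X_j$ and all terms that reach $j$. Every term has a false contact, because its target is false if its sources are all true. It reaches its first false contact and no later one. Hence the sets $R_j$, the clock and the background blocks form a segmentation, which we call $S^*$.

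**Lemma 3** *The segmentation $S^*$ is not too fine.*

*Proof.* We first show that $h(R_j)<c_j$. For a true gate, $h(R_j)=t_j$. For a false gate, $R_j$ is connected by edges of weight at most $t_j+1$. It contains a term with target $j$, so it has at least $n_j+1$ vertices. By (R4),

$$h(R_j)\le t_j+1+\frac{k}{n_j+1}\le t_j+\frac{k}{n_j}<c_j .$$

Now consider an edge between two regions. If it leaves a background block, its weight exceeds the deadline of that block, which is at most $k$. Otherwise it has an end in some $R_j$, and the bound above takes care of clock edges and edges heavier than $H$.

What remains is a contact edge between a term in $R_j$ and a block $X_i$ with $i\ne j$. If $i<j$, then $i$ is a true source, and the weight is $t_i+1>h(R_i)$. If $i>j$, the weight is at least $t_i>c_j>h(R_j)$. ∎

**Lemma 4** *If a segmentation $T$ is not too fine, then $S^*$ refines $T$.*

*Proof.* By (R1), the regions of $T$ are unions of blocks. Let $Q_0$ be the region containing $K$, and $Q_j$ the region containing $X_j$. We begin with two observations.

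(a) *If $Q_j\ne X_j$, then $h(Q_j)\ge t_j+1$.* Every edge leaving $X_j$ has weight at least $t_j$, so $Int(Q_j)\ge t_j$. Either $|Q_j|\le k$, or $Q_j$ contains a background block and $Int(Q_j)>k$. The bound follows in both cases.

(b) *If $Q_j\ne Q_0$, then $h(Q_j)<c_j$, and $Q_j$ consists of $X_j$ and some terms with contact $j$.* The inequality is forced by the clock edge, since $c_j\le h(Q_0)$. Two gates $i<i'$ cannot share a region other than $Q_0$, since its deadline would be below $c_i$ and, by (a), above $t_{i'}$. Finally, $Q_j$ is connected by edges lighter than $H$, so (R3) allows only the stated blocks.

We prove by induction on $j$ that $R_j\subseteq Q_j$, with equality unless $Q_j=Q_0$. Together with (R1), this proves the lemma.

Let $Y$ be a term that reaches $j$, and let $P$ be its region in $T$. We claim that

$$P=Q_j\quad\text{or}\quad h(P)\ge t_j+1. \tag{1}$$

Suppose $h(P)<t_j+1$. Then $P$ is neither $Y$ nor $Q_0$, and it contains an edge leaving $Y$ of weight at most $t_j$. This is a contact edge to some $X_i$ with $i\le j$, so $P=Q_i$. If $i<j$, then $i$ is true, and by induction $Q_i$ is $X_i$ or $Q_0$. Neither can be $P$. Thus $i=j$, proving (1).

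Suppose first that $Q_j=X_j$. By (1), a term that reached $j$ as its target would make $T$ too fine, through its contact edge of weight $t_j$. So $j$ is true and $Q_j=R_j$.

Suppose now that $Q_j\ne X_j$. By (a) and (1), every term that reaches $j$ must lie in $Q_j$. This gives $R_j\subseteq Q_j$.

Assume further that $Q_j\ne Q_0$. A term with contact $j$ that does not reach $j$ lies in $R_i\subseteq Q_i$ for some $i<j$, and $Q_i\ne Q_j$ by (b). So $Q_j$ consists of $X_j$ and exactly the terms that reach $j$. If $j$ were true, all of them would have $j$ as a source. We would then have $|Q_j|=n_j$ and $Int(Q_j)\ge t_j+1$, giving $h(Q_j)\ge c_j$, contrary to (b). Hence $j$ is false and $Q_j=R_j$. ∎

**Theorem 3** *If a graph realizes a circuit, then $S^*$ is its only good segmentation.*

*Proof.* By Lemma 4, every proper refinement of $S^*$ is too fine, so $S^*$ is good by Lemma 3. Any other segmentation that is not too fine has $S^*$ as a proper refinement, and is therefore too coarse. ∎

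## 6 Results for Grid Graphs

We now realize circuits by grey images. As in Section 5 of [5], pixels are 8-connected and an edge weight is an absolute difference of intensities. No smoothing is applied.

To obtain the exponent $1/2$, a sequential computation must be represented with nearly linearly many gates. We must also know the numbers $n_j$ in (R4) without evaluating the circuit. The following programs meet both needs.

A *lookup program* of length $M$ and address width $\beta\ge1$ defines bits $x_1,\dots,x_M$. Each step $q$ has one of two forms.

- In a *NOR step*, $x_q$ is the NOR of at most two distinct earlier bits. The NOR of no bits is 1.
- In a *lookup step*, allowed when $q>2^\beta+\beta$, we set $x_q=x_{q-\beta-1-a}$, where $a$ has binary digits $x_{q-\beta},\dots,x_{q-1}$.

The last step is a NOR step, and $x_M$ is the output.

We convert a program into a circuit with $N=2M$ gates, using the standard device of keeping each bit with its complement. Write $g(q,1)=2q-1$ and $g(q,0)=2q$.

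A NOR step $q$ has, for each argument $x_p$, a term with source $g(p,1)$ and target $g(q,1)$. It also has a term with source $g(q,1)$ and target $g(q,0)$.

A lookup step $q$ has a term for each $\beta$-digit binary number $a=a_1\cdots a_\beta$ and each $v\in\{0,1\}$. Its target is $g(q,1-v)$, and its sources are

$$g(q-\beta-1-a,\,v)\qquad\text{and}\qquad g(q-\beta-1+r,\,a_r)\quad(1\le r\le\beta).$$

By induction, $g(q,v)$ is true exactly when $x_q=v$. The circuit has two further properties.

**(C1)** The terms of step $q$ have distinct first sources, and their other contacts belong to steps $q-\beta,\dots,q$. Hence there are at most $N^2$ terms, and each gate is a source of at most $(\beta+1)N$ of them.

**(C2)** The number of terms of a given step that have a given source and reach it does not depend on the values of the bits. Indeed, every term reaches its first source. In a lookup step, the source $g(q-\beta-1+r,u)$ is reached by exactly $2^{\beta-r}$ terms: the digits $a_1,\dots,a_r$ are prescribed, the remaining digits are free, and each address has one correct $v$.

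**Lemma 5** *From a lookup program with $2^\beta\le M$ one can construct, in polylogarithmic time and polynomial work, an image and a parameter $k$ that realize its circuit. The number of pixels, the parameter $k$ and the intensities are non-negative integers bounded by $O(\beta^4M^2)$.*

*Proof.* Set

$$L=22(\beta+1)^2N,\qquad k=96L^2,\qquad \theta=28LN,\qquad H=2\theta,\qquad t_j=\theta+14Lj .$$

Note that $2H<k$. We allow negative intensities, and add a constant at the end.

*The mesh.* We draw on a mesh turned through 45 degrees. The mesh point in column $u$ and row $v$ has origin $o=(4u-4v,\,4u+4v)$. Near this point, the row consists of the pixels $o+(\alpha,\alpha)$ and the column consists of the pixels $o+(-1-\alpha,\alpha)$, for $\alpha=-1,0,1,2$.

A *segment* runs along a row or column, from $\alpha=-1$ at its first mesh point to $\alpha=1$ at its last. A segment covering $p$ mesh points has $4p-1$ pixels. Segments with no common mesh point are not adjacent.

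Every block outside the background has a *base* $b$ with $\theta<b\le2\theta$. Its row segments have intensities $2b,b,0,b$ at $\alpha=-1,0,1,2$, and its column segments have the negatives of these. Consecutive pixels of a segment thus differ by $b$. Where a row segment crosses a column segment, the four edges between them have weight above $H$.

At a crossing we may add a *connector*, consisting of the pixels $o+(0,2)$ and $o+(-1,2)$, with intensities $\omega,\omega'\in(\theta,2\theta]$. Apart from edges to the background, it has just two outgoing edges: one of weight $\omega$ to the row and one of weight $\omega'$ to the column (Figure 1).

```
 -b'    .     ω'    ω     .     b
  .     0     .     .     0     .
  .     .    -b'    b     .     .
  .     .    2b   -2b'    .     .
  .     b     .     .    -b'    .
```

Figure 1: A row of base $b$ crossing a column of base $b'$, with a connector. Dots are background pixels.

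Wherever two segments of the same block cross, the block includes a connector with $\omega=\omega'=b$. Each contact edge or clock edge is made by a connector belonging to the term or the clock. Its edge toward its own block has weight equal to that block's base, and its other edge has the weight required by (R3).

*The blocks.* Let $\rho(j)=(\beta+2)j$, and let $\gamma(2q-1)=3q-2$ and $\gamma(2q)=3q-1$.

- The block $X_j$ has base $t_j-12L$. It occupies row $\rho(j)$ over columns $1,\dots,L$, and column $\gamma(j)$ over rows $0,\dots,L-1$.
- A term of step $q$ with first source $i$ has base $\theta+1$. Put $r=\rho(i)+1+(q\bmod(\beta+1))$. The term occupies row $r$ over columns $\max(1,3(q-\beta)-2),\dots,3q$, and column $3q$ over rows $\rho(i),\dots,r$. Its connector to $X_i$ is at mesh point $(3q,\rho(i))$. Its connector to any other contact $j$ is at $(\gamma(j),r)$.
- The clock has base $\theta+1$. It occupies rows $-28N,\dots,0$ over columns $0,\dots,L$, and column 0 over those rows. Its connector to $X_j$ is at $(\gamma(j),0)$. It also has a *tick* at each of its $\theta$ mesh points with $u\ge1$ and $v\le-1$. A tick is the single pixel $o+(0,2)$, and the ticks have intensities $\theta+1,\dots,2\theta$, each used once.

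Distinct terms in the same row come from steps at least $\beta+1$ apart. Distinct terms in the same column have different first sources, by (C1). Hence parallel segments never share a mesh point. Property (C1) also shows that all the required crossings exist.

The remaining pixels of a bounding rectangle, whose sides are $O(L)$, receive intensity $2k$. Their connected components are the background blocks. All other intensities lie in $[-2H,2H]$, so edges leaving the background have weight above $k$. This establishes (R3).

*Sizes and deadlines.* We have $|X_j|=8L$ and $Int(X_j)=t_j-12L$, so $h(X_j)=t_j$.

A term has a row segment of at most $12\beta+11$ pixels, a column segment of at most $4\beta+7$ pixels, and at most $\beta+3$ connectors. Its size is therefore at most $z=22(\beta+1)$. It has $Int=\theta+1\le t_1$, and its deadline is at least $k/z\ge H$.

The gates, terms and clock contain at most $8LN$, $LN$ and $150LN$ pixels respectively, which is less than $k$ in total. This proves (R2).

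By (C1), $8L\le n_j\le 8L+z(\beta+1)N=9L$, so $n_j(n_j+1)\le k$. Define $c_j$ by (R4). Then $t_j<c_j\le t_j+12L+1$, which gives $c_j<t_{j+1}$ and $c_N\le H$.

All terms of one step have the same size. By (C2), each $n_j$ is therefore a sum of quantities known without running the program. Every intensity can thus be computed in polylogarithmic time and polynomial work.

*Blocks are not split.* It remains to prove (R1). Fix a segmentation that is not too fine. Edges of weight zero cannot join distinct regions, so background blocks are not split. For the other blocks we use the following fact:

> If a connected set $Z$ lies in a region $P$, has $h(Z)\ge\lambda$, and has no outgoing edge lighter than $\lambda$, then $h(P)\ge\lambda$.

Indeed, either $P=Z$ or $Int(P)\ge\lambda$.

The edge inside a connector has weight below $\theta$ and is the lightest edge at both of its pixels. Applying the fact to each pixel shows that the connector is not split.

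Next consider the connectors and the individual segment pixels of a block with base $b$. Each has deadline at least $k/2\ge b$ and no outgoing edge lighter than $b$. So the edges of weight $b$ between them cannot join distinct regions. These edges connect the whole block, apart from ticks.

Let $Q_0$ be the region containing the segments of the clock, and put $\lambda=Int(Q_0)\ge\theta+1$. Suppose $\lambda<H$. Then $Q_0$ contains no background pixel, so $|Q_0|\le k$ and $h(Q_0)\ge\lambda+1$. The tick of intensity $\lambda+1$ has no edge lighter than $\lambda+1$. It therefore lies outside $Q_0$, in a region with deadline at least $\lambda+1$. Its edge to $Q_0$ makes the segmentation too fine, a contradiction.

Hence $h(Q_0)\ge H$. Applying the fact to each tick now shows that all ticks lie in $Q_0$. ∎

For the final statement, a *word RAM* is a deterministic random access machine with words of $O(\log\ell)$ bits on inputs of length $\ell$, and the usual arithmetic and Boolean instructions.

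**Theorem 4** *Consider $n$-pixel grey images on the 8-connected grid, where the intensities and $k$ are $O(\log n)$-bit integers given as input.*

1. *Deciding whether the sequential algorithm puts two given pixels in the same region is P-complete under NC reductions. Finding any good segmentation is P-hard.*
2. *Suppose a good segmentation can be found in time $O(n^{1/2-\varepsilon})$ with polynomial work, where $0<\varepsilon<1/2$. Then for every rational $c\ge1$, every language decidable on a word RAM in time $O(\ell^c)$ is decidable in parallel time $\tilde O(\ell^{c(1-2\varepsilon)})$ with polynomial work.*

*Proof.* Lemma 6 in the Appendix converts a computation of length $O(\ell^c)$ into a lookup program with $M=\tilde O(\ell^c)$ and $\beta=O(\log\ell)$. Lemma 5 converts the program into an image with $n=\tilde O(\ell^{2c})$ pixels. Both conversions take polylogarithmic time and polynomial work.

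By Theorem 3, the only good segmentation of this image is $S^*$, which is therefore also the output of the sequential algorithm. In $S^*$, the term with source $g(M,1)$ and target $g(M,0)$ shares a region with $X_N$ exactly when $x_M=1$. Comparing the regions of two pixels thus decides the language.

This proves the hardness claims, and the sequential algorithm shows membership in P. Substituting $n=\tilde O(\ell^{2c})$ proves part 2. ∎

## 7 Summary and Conclusions

We have shown that the segmentation of [5] can be computed exactly in $\tilde O(\sqrt n)$ parallel time with polynomial work. Unless all polynomial-time decision procedures have a polynomial parallel speedup, no smaller exponent is possible with polynomial work, even for finding an arbitrary good segmentation of an 8-connected image. The exponent comes from the threshold $k/|C|$. A threshold that decays logarithmically gives a segmentation computable in polylogarithmic time.

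The lower bound needs the number of grey levels to grow with the image. If the weights take only $r$ values, as in an unsmoothed image of fixed bit depth, each value can be treated as one batch and $r$ rounds suffice. Our bounds concern the worst case, and we have not evaluated the algorithm experimentally.

Two questions remain open. One is whether $\tilde O(\sqrt n)$ time and nearly linear work can be achieved together on the 8-connected grid. The other is whether planar graphs allow a smaller exponent, since our lower bound uses crossing diagonal edges.

## Appendix: Simulating a RAM by a Lookup Program

A lookup program can read from a computed position, but it cannot overwrite a bit. We remove overwriting by the path-copying technique for persistent trees (cf. [14]).

**Lemma 6** *Fix a word RAM that decides a language in time $O(\ell^c)$, with $c\ge1$ rational. From an input of length $\ell$ one can construct, in polylogarithmic time and polynomial work, a lookup program whose output is the machine's answer. The program has $2^\beta\le M=\tilde O(\ell^c)$.*

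*Proof.* Let $d=O(\log\ell)$ be the word length. We may assume that the machine has a constant number of registers, including its program counter, and that it idles after halting. We may also assume that every instruction reads one memory word and writes it back, possibly unchanged.

NOR steps can write constants, copy bits and evaluate fixed Boolean circuits. To read an earlier bit at a computed position $p$ in step $q$, the program computes $q-\beta-1-p$, copies it into the $\beta$ preceding positions, and performs a lookup. Here $q$ is known in advance.

Represent memory by a binary tree of depth $d$, in which subtrees may be shared. Each node is a record stored in consecutive program bits. A leaf holds a word, and an internal node holds the positions of its two children. By sharing the all-zero subtrees, we can write the initial memory as $O(\ell+d)$ constant records.

One instruction is simulated in four stages:

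1. Compute the memory address from the registers.
2. Read the $d+1$ records on the path from the current root to that address.
3. Compute the new word and the new registers.
4. Append a new copy of the path. Each new internal record points to the new copy of its child on the path and to its other, unchanged child.

This takes a fixed sequence of steps whose length is polynomial in $d$ and $\beta$. In particular, the positions of all new records are known in advance. We finish by copying the answer to the last bit.

The total length is $M'=O(\ell^c)\cdot\mathrm{poly}(d,\beta)$. Choose the least $\beta$ with $M'\le2^\beta$. Then $\beta=O(\log\ell)$, $2^\beta=\tilde O(\ell^c)$, and every offset fits in $\beta$ bits. Place $2^\beta+\beta$ constant steps at the start, counting them in all positions, so that every lookup is allowed. Positions then fit in $\beta+2$ bits.

The steps for different instructions follow one template and differ only in their position constants. They can therefore all be generated in parallel within the stated bounds. ∎

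## References

[1] M. Bateni, L. Dhulipala, K.N. Gowda, D.E. Hershkowitz, R. Jayaram and J. Łącki. It's hard to HAC with average linkage! arXiv:2404.14730, 2024.

[2] G.E. Blelloch, J.T. Fineman and J. Shun. Greedy sequential maximal independent set and matching are parallel on average. *Proc. ACM Symposium on Parallelism in Algorithms and Architectures*, 2012.

[3] A. Condon. A theory of strict P-completeness. *Computational Complexity*, vol 4, 1994.

[4] L. Dhulipala, D. Eisenstat, J. Łącki, V. Mirrokni and J. Shi. Hierarchical agglomerative graph clustering in poly-logarithmic depth. *Advances in Neural Information Processing Systems*, 2022.

[5] P.F. Felzenszwalb and D.P. Huttenlocher. Efficient graph-based image segmentation. *International Journal of Computer Vision*, vol 59, no 2, pages 167-181, 2004.

[6] Y. Ganin. Efficient segmentation trees on the GPU. Poster, *GPU Technology Conference*, 2012.

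[7] R. Greenlaw, H.J. Hoover and W.L. Ruzzo. *Limits to Parallel Computation: P-Completeness Theory*. Oxford University Press, 1995.

[8] S. Guattery and G.L. Miller. Efficient parallel algorithms for planar DAGs. Technical Report CMU-CS-95-100, Carnegie Mellon University, 1995.

[9] Y. Haxhimusa and W. Kropatsch. Segmentation graph hierarchies. *Proc. Structural, Syntactic, and Statistical Pattern Recognition*, 2004.

[10] J. JáJá. *An Introduction to Parallel Algorithms*. Addison-Wesley, 1992.

[11] A. Jambulapati, Y.P. Liu and A. Sidford. Parallel reachability in almost linear work and square root depth. *Proc. IEEE Symposium on Foundations of Computer Science*, 2019. arXiv:1905.08841.

[12] P.N. Klein and J.H. Reif. An efficient parallel algorithm for planarity. *Journal of Computer and System Sciences*, vol 37, 1988.

[13] K. Reinhardt. Strict sequential P-completeness. *Proc. Symposium on Theoretical Aspects of Computer Science*, 1997.

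[14] N. Sarnak and R.E. Tarjan. Planar point location using persistent search trees. *Communications of the ACM*, vol 29, 1986.

[15] Y. Wang, S. Yu, Y. Gu and J. Shun. Fast parallel algorithms for Euclidean minimum spanning tree and hierarchical spatial clustering. *Proc. ACM SIGMOD International Conference on Management of Data*, 2021.

[16] J. Wassenberg, W. Middelmann and P. Sanders. An efficient parallel algorithm for graph-based image segmentation. *Proc. Computer Analysis of Images and Patterns*, 2009.
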